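\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Sharp bounds on the value of randomized jamming\\ in control over memoryless packet-dropping links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ugrinovskii and Langbort showed that a jammer who routes control packets through one of several lossy channels may have to randomize in order to play optimally. We determine how much this randomization can be worth. The horizon is finite, the channels are memoryless and have a price per use, and the control cost is a sum of nonnegative state and input terms, with no charge for a zero input. We seek the least factor by which the damage credited to a deterministic jammer must be multiplied for it to do as well as a randomizing one, uniformly over horizons, dimensions and channel sets. The factor is exactly $4$ for arbitrary plants, exactly $e$ for linear plants with convex costs, and exactly $e(1-1/r)^{r-1}$ for linear plants whose costs have convex $r$-th roots. For linear-quadratic games it lies between $4/3$ and $e/2$, and it equals $9/8$ when there is one stage. If the link has memory, no finite factor exists, even when all actions of the jammer are free.
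\end{abstract}

\section{Introduction and Motivation}

Denial of service in a networked control system is often studied as a zero-sum game between a controller and a jammer~\cite{ACS,GLB}. In the model of Gupta, Langbort and Ba\c{s}ar~\cite{GLB}, the optimal jammer follows a deterministic threshold rule. Ugrinovskii and Langbort~\cite{LU,UL14,UL} considered instead a jammer who selects one of several packet-dropping transmission regimes and pays for its choice. They gave conditions under which the saddle point of the one-stage game is not pure. For linear plants with convex costs they also proved that the multistage game has a saddle point, and noted the difficulty of saying anything analytical about randomization in that game.

These results tell us when the jammer randomizes, but not what it gains by doing so. A deterministic attack policy can be anticipated by a controller who knows it, so the size of the gain is the error made by a designer who considers only such policies. A small gain at each step might also compound over a long horizon.

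We show that for memoryless links the gain has a universal limit, and we construct games that approach the limit. Let $V$ be the payoff, damage less expenditure, that a randomizing jammer can guarantee, and let $W$ be the payoff that a deterministic one can guarantee. The ratio $V/W$ is unbounded already for scalar linear-quadratic games. We therefore ask for the least $\kappa$ such that a deterministic jammer, credited with $\kappa$ times the damage it causes, always secures at least $V$. For additive prices and separable nonnegative costs (Assumption~\ref{A1}), the answers are as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Class of games & Factor $\kappa$ & Result\\
\hline
arbitrary plant & $4$ & Theorem~\ref{T1}\\
linear plant, convex costs & $e$ & Theorems~\ref{T2}, \ref{T3}\\
linear plant, costs with convex $r$-th roots & $e(1-1/r)^{r-1}$ & Theorems~\ref{T2}, \ref{T3}\\
linear-quadratic & in $[4/3,\,e/2]$ & Proposition~\ref{P1}\\
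linear-quadratic, one stage & $9/8$ & Proposition~\ref{P2}\\
\hline
\end{tabular}
\end{center}

In the first three rows we also find the worst-case ratio of the two values for every weighting of the damage. The two ends of the interval in the fourth row differ by less than two percent; we have not closed this gap. Finally, we give a link with three regimes and no prices over which a randomizing jammer destabilizes a second-order plant, whereas every deterministic jammer is defeated in three steps. This shows that the absence of memory is essential. It also shows that, in multistage games, distinct payoffs are not necessary for randomization, a question raised in~\cite[Section~6]{UL}.

We know of no earlier bounds of this kind for control games. Pure and mixed jamming strategies have been compared for fading communication channels~\cite{AW}. The closest quantitative work that we know concerns static network interdiction~\cite{BNO}, where the bounds grow with the attacker's budget. Several of our tools come from elsewhere. Comparing two players after giving one of them an advantage is the resource augmentation of online algorithms~\cite{KP}. Rounding with a single random threshold is standard~\cite{BTV}, and our threshold has the equal-revenue distribution known from robust pricing~\cite{BS}. The constants $4$ and $e$ also occur in online bidding~\cite{CKNY}. We use no reduction from that problem, but the lower bound in Theorem~\ref{T1} uses a drifting-ratio argument similar to the one given there.

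Section~\ref{S2} defines the games and their values. Section~\ref{S3} states the sharp bounds, Section~\ref{S4} treats linear-quadratic games, and Section~\ref{S5} treats links with memory. Section~\ref{S6} lists what remains open. The longer proofs are collected in the Appendix (Section~\ref{S7}).

\paragraph{Notation}
$\mathcal S_{N-1}$ is the set of probability vectors in $\R^N$, and $z_+=\max(z,0)$. For $r>1$ we write $r'=r/(r-1)$. We use the convention $0^0=1$.

\section{Adversarial Network Control Games}\label{S2}

\subsection{The system setup}

The plant starts from a given state $x^0$ and evolves according to
\[
x^{t+1}=F_t(x^t,b^tu^t),\qquad t=0,\dots,T-1,
\]
where $x^t\in\R^n$, $u^t\in\R^m$ and $b^t\in\{0,1\}$. At time $t$ both players see $x^t$. The controller chooses $u^t$, and the jammer chooses a channel $a^t\in\{1,\dots,N\}$. Channel $a$ has price $g^t_a$. Conditionally on the past, on $u^t$ and on $a^t=a$, the packet is delivered ($b^t=1$) with probability $q^t_a$. This is the link used in both attack scenarios of~\cite[Section~2.3.1]{UL}.

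The damage and the jammer's expenditure are
\[
\Upsilon=\sum_{t=0}^{T-1}\bigl(f_t(x^t)+c_t(u^t)\bigr)+f_T(x^T),\qquad
\Gamma=\sum_{t=0}^{T-1}g^t_{a^t}.
\]
Given a weight $\lambda>0$, the jammer maximizes $\E[\lambda\Upsilon-\Gamma]$ and the controller minimizes it. The following assumption is in force throughout.

\begin{assumption}\label{A1}
The functions $f_t,c_t$ are finite and nonnegative, $c_t(0)=0$, and $\min_ag^t_a=0$ for every $t$.
\end{assumption}

The condition on prices is a normalization, since adding a constant to $g^t$ shifts all payoffs equally. In particular, rewards for using a designated channel are allowed.

\subsection{Randomized and deterministic jamming}

For a function $J$ of the state, let
\[
H^\lambda_{t,a}[J](x,u)=\lambda\bigl(f_t(x)+c_t(u)\bigr)-g^t_a+q^t_aJ(F_t(x,u))+(1-q^t_a)J(F_t(x,0)).
\]
Starting from $V^\lambda_T=\lambda f_T$ and $W_T=f_T$, define
\begin{align}
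V^\lambda_t(x)&=\sup_{p\in\mathcal S_{N-1}}\inf_u\sum_ap_aH^\lambda_{t,a}[V^\lambda_{t+1}](x,u),\label{V}\\
W_t(x)&=\max_a\inf_uH^1_{t,a}[W_{t+1}](x,u).\label{W}
\end{align}
We write $V^\lambda=V^\lambda_0(x^0)$, $V=V^1$ and $W=W_0(x^0)$. These numbers are finite, $0\le W\le V$, and $V^\lambda$ is nondecreasing in $\lambda$.

\begin{definition}
For a class of games, including their initial states, let
\[
\Phi(\lambda)=\inf\{\delta\ge0:\ V^\lambda\le\delta W\text{ in every game of the class}\},
\]
with $\inf\emptyset=\infty$. The \emph{randomization factor} of the class is the infimum of all $\kappa\ge1$ such that $V^{1/\kappa}\le W$ in every game of the class.
\end{definition}

All classes considered below are closed under scaling of $\Upsilon$, so this is the factor described in the Introduction.

\subsection{Comments and special cases}

For linear plants with convex coercive costs, $V$ is the saddle-point value of~\cite[Theorem~4]{UL}, and the supremum and infimum in (\ref{V}) can be exchanged. A jammer who reads $u^t$ before choosing $a^t$ then obtains $V$ without randomizing. On the other hand, $W$ is the value of the game in which the controller learns $a^t$ before choosing $u^t$. Our bounds therefore also limit what a deterministic jammer gains by eavesdropping, and what the controller gains by sensing the channel.

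The general model of~\cite{UL} lets prices and delivery probabilities depend on the previous regime $s$. When $T=1$ this makes no difference, because $s$ is fixed: in the notation of that paper, take $q_a=(P(a)q)_s$ and $g_a=g^0(a,s)$. When $T>1$, such dependence is excluded here, except in Section~\ref{S5}.

\subsection{Blind strategies}

A \emph{history} is a string $h\in\{0,1\}^t$ of past values of $b$. A \emph{blind strategy} $p=(p_h)$ assigns a vector in $\mathcal S_{N-1}$ to each history of length less than $T$. A \emph{plan} $u=(u_h)$ assigns an input to each such history. The strategy determines the probability $\mu_h$ of each history, and the plan determines the corresponding state $x_h$. Write
\[
C(u,p)=\E\Upsilon,\qquad D(p)=\inf_uC(u,p),\qquad G(p)=\E\Gamma.
\]

\begin{lemma}\label{L1}
\begin{enumerate}[(i)]
\item $V^\lambda\ge\lambda D(p)-G(p)$ for every blind strategy $p$.
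\item For every $\varepsilon>0$ there is a rule $u^t=u_t(x^t,a^t)$ under which $\E[\Upsilon-\Gamma]\le W+\varepsilon$ for every causal, possibly randomized, choice of channels.
\item If a causal controller who is told $a^t$ before choosing $u^t$ keeps $\E[\Upsilon-\Gamma]\le\overline W$ against every deterministic jammer, then $W\le\overline W$.
\end{enumerate}
\end{lemma}

\emph{Proof:} For (i), choose $u_h$ within $\varepsilon/T$ of the infimum in (\ref{V}) at $(x_h,p_h)$. For (ii), choose $u_t(x,a)$ within $\varepsilon/T$ of the infimum in (\ref{W}). For (iii), let the jammer use the maximizer in (\ref{W}). In each case, take expectations of the one-step inequalities and sum over $t$. \hfill$\Box$

\begin{lemma}\label{L2}
Fix $t$ and omit it from the notation.
\begin{enumerate}[(i)]
\item Any $p\in\mathcal S_{N-1}$ can be replaced by a vector supported on at most two channels, with the same $\bar q=\sum_ap_aq_a$ and no larger $\bar g=\sum_ap_ag_a$.
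\item If $\varphi(0)=0$, then $\ell(q)=\inf_u[c(u)+q\varphi(u)]$ is nonincreasing on $[0,1]$.
\end{enumerate}
\end{lemma}

\emph{Proof:} For (i), minimize $\bar g$ subject to the two equality constraints and $p\ge0$, and take a basic optimal solution. For (ii), inputs with $\varphi(u)>0$ are no better than $u=0$, and for all other inputs the expression is nonincreasing in $q$. \hfill$\Box$

\medskip
We always describe such a vector by channels $i,j$ with $q_i\le q_j$ and the weight $w\in[0,1]$ of channel $j$. The case $i=j$ is allowed.

\section{The value of randomization in multistage games}\label{S3}

\subsection{Arbitrary plants}

The first result needs no regularity of the plant or of the costs.

\begin{theorem}\label{T1}
For the class of all games satisfying Assumption~\ref{A1},
\[
\Phi(\lambda)=\frac{1-\sqrt{1-4\lambda}}2\quad(0<\lambda\le\tfrac14),\qquad
\Phi(\lambda)=\infty\quad(\lambda>\tfrac14).
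\]
In particular, the randomization factor is $4$.
\end{theorem}

The upper bound is an induction over the stages. The lower bound uses two channels, quadratic costs and a scalar discontinuous plant, in which an input either resets the state or does nothing.

\subsection{Linear plants with convex costs}

A linear plant allows the controller to average several plans. This lowers the factor.

\begin{assumption}\label{A2}
The plant is linear, $F_t(x,v)=A_tx+B_tv$, and the functions $f_t^{1/r}$ and $c_t^{1/r}$ are convex, for a given $r\ge1$.
\end{assumption}

We then say that the game has \emph{order} $r$, and we write $\Phi_r$ and $\kappa_r$ for this class. Order $1$ means convex costs. Quadratic costs, including tracking costs, have order $2$. For $0<y\le1$ define
\begin{equation}\label{curve}
\lambda_r(y)=\frac{e^{-y}(r-1+y)^r}{r(r-1)^{r-1}},\qquad \delta_r(y)=1-\frac{e^{-y}}r.
\end{equation}
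Both functions are strictly increasing in $y$.

\begin{theorem}\label{T2}
Under Assumptions~\ref{A1} and~\ref{A2}, for every $y\in(0,1]$,
\[
V^{\lambda_r(y)}\le\delta_r(y)\,W.
\]
In particular, for a linear plant with convex costs, $V^{1/e}\le(1-1/e)W$.
\end{theorem}

The proof converts a blind strategy into a family of strategies indexed by a threshold $\theta$. Whenever the original strategy gives its better channel a weight of at most $\theta$, the new one uses the worse channel outright. It also keeps a fictitious history, so that this change does not disturb the law of its later decisions. We announce the choices of these strategies to the controller, and average the controller's replies into a single plan against the original strategy.

The next theorem shows that every inequality in Theorem~\ref{T2} is best possible.

\begin{theorem}\label{T3}
For every $r\ge1$,
\[
\Phi_r(\lambda_r(y))=\delta_r(y)\quad(0<y\le1),\qquad \Phi_r(\lambda)=\infty\quad(\lambda>\lambda_r(1)).
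\]
Consequently,
\[
\kappa_r=e\Bigl(1-\frac1r\Bigr)^{r-1}.
\]
The same holds for the subclass with a time-invariant single-input plant, coercive costs and two channels, one blocking at a constant price and the other delivering for free.
\end{theorem}

In the extremal games the plant records its inputs, and the terminal cost enforces a quota on deliveries. Within the quota, the controller must pay for every reduction of the terminal cost. Once the quota is exceeded, the terminal cost vanishes. A deterministic jammer is thus unable to save money by letting more packets through. The state dimension in these games is $T+1$, and the terminal cost is not quadratic, even for $r=2$.

For $r>1$, the theorem omits the range $0<\lambda\le1-1/r$. There $\Phi_r(\lambda)=\lambda$. Indeed, $V^\lambda/\lambda$ is nondecreasing because prices are nonnegative, and both functions in (\ref{curve}) tend to $1-1/r$ as $y\to0$. Hence $V^\lambda\le\lambda W$, with equality when there is only one channel. So $\Phi_r$ is determined for all $\lambda>0$.

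\subsection{An additive bound}

Let $L$ be the least expected damage that the controller can achieve when the channel with the smallest $q^t_a$ is used at every step. Computing $L$ is an ordinary stochastic control problem.

\begin{corollary}\label{C1}
Under Assumptions~\ref{A1} and~\ref{A2},
\[
0\le V-W\le(1-1/\kappa_r)L.
\]
For $r=1$, the constant $1-1/e$ cannot be reduced.
\end{corollary}

\section{Linear-quadratic games}\label{S4}

In this section the plant is linear, the $f_t$ are positive semidefinite quadratic forms, and the $c_t$ are positive definite quadratic forms. Rescaling the input shows that $V^\lambda_0(x)=V^1_0(\sqrt\lambda\,x)$. The randomization factor therefore says how much larger an initial state the deterministic jammer needs.

\subsection{Multistage games}

\begin{proposition}\label{P1}
The randomization factor of linear-quadratic games satisfying Assumption~\ref{A1} lies in $[4/3,\,e/2]$. In particular, in each such game,
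\[
W_0(x)\le V^1_0(x)\le W_0\bigl(\sqrt{e/2}\;x\bigr).
\]
For every $\lambda>3/4$, the ratio $V^\lambda/W$ is unbounded over scalar games of this class.
\end{proposition}

\emph{Proof:} The upper bound is Theorem~\ref{T2} with $r=2$ and $y=1$. For the lower bound, take
\[
x^{t+1}=\sqrt2\,x^t+b^tu^t,\qquad x^0=1,\qquad\Upsilon=\sum_{t<T}(u^t)^2+(x^T)^2.
\]
Channel 1 blocks and costs $2^t$ at time $t$. Channel 2 delivers and is free. Since $\min_u[u^2+(\sqrt2x+u)^2]=x^2$, the optimal cost-to-go without jamming is $x^2$. Hence $W\ge1$.

A controller who is told the channel can send $0$ on channel 1 and $-x^t/\sqrt2$ on channel 2. Then $(x^t)^2\le2^t$. The spent energy plus the squared state is unchanged by a delivery, and a blocked step increases it by $(x^t)^2$, which is at most the price. Lemma~\ref{L1}(iii) gives $W=1$.

Now let $p$ choose the channel by a fair coin until the first delivery, and use channel 2 afterwards. With probability $2^{-t}$ nothing is delivered before time $t$, and then $(x^t)^2=2^t$. On this event, the energy at time $t$ plus the expected cost-to-go following a delivery at time $t$ is at least
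\[
\min_u\bigl[u^2+\tfrac12(\sqrt2x^t+u)^2\bigr]=\tfrac23\,2^t.
\]
The event that nothing is ever delivered contributes $1$ to the expected terminal cost. Thus $D(p)\ge1+2T/3$ and $G(p)=T/2$. By Lemma~\ref{L1}(i),
\[
V^\lambda\ge\lambda+T\bigl(\tfrac23\lambda-\tfrac12\bigr),
\]
which is unbounded in $T$ when $\lambda>3/4$. \hfill$\Box$

\subsection{One-stage games}

The next result covers the game with a reward for stealthiness in~\cite[Section~4.1]{UL}. Together with Proposition~\ref{P1}, it shows that a longer horizon strictly increases the factor.

\begin{proposition}\label{P2}
The randomization factor of linear-quadratic games satisfying Assumption~\ref{A1} with $T=1$ is $9/8$.
\end{proposition}

\emph{Proof:} Let
\[
d(q)=\min_u\bigl[f_0(x)+c_0(u)+qf_1(Ax+Bu)+(1-q)f_1(Ax)\bigr].
\]
Then $V^\lambda=\sup_p[\lambda d(\bar q)-\bar g]$ and $W=\max_a[d(q_a)-g_a]$. Restrict $u$ to a line through the origin that contains the minimizer for $q=1$. Minimizing a scalar quadratic on this line gives constants $d_0,d_1,\beta\ge0$ with
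\[
d(q)\le d_0+d_1\Bigl(1-q+\frac q{1+q\beta}\Bigr),
\]
and equality holds at $q=0$ and $q=1$. With $s=q(1-q)\le1/4$,
\[
\frac{1-q+q/(1+q\beta)}{1-q+q/(1+\beta)}=1+\frac{s\beta}{1+\beta+s\beta^2}\le1+\frac\beta{(2+\beta)^2}\le\frac98.
\]
The function $d$ is concave, being a minimum of affine functions. Therefore
\[
\tfrac89d(\bar q)\le(1-\bar q)d(0)+\bar qd(1)\le\sum_ap_ad(q_a),
\]
and so $V^{8/9}\le W$.

For sharpness take $x^1=1+\sqrt2\,bu$ and $\Upsilon=u^2+(x^1)^2$, with $q=(0,1)$ and $g=(2/3,0)$. Here $d(0)=1$, $d(1/2)=3/4$ and $d(1)=1/3$. Thus $W=1/3$ and $V^\lambda\ge3\lambda/4-1/3$, which exceeds $W$ when $\lambda>8/9$. \hfill$\Box$

\section{Links with memory}\label{S5}

In the general model of~\cite{UL}, the action $a^t$ selects the transition law of a regime $s^t$ that both players observe, and packet $t$ is delivered with probability $q_{s^{t+1}}$. The values $V^\lambda$ and $W$ are defined as in (\ref{V}) and (\ref{W}), with $(x,s)$ as the state.

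Consider three regimes with $q=(1,1,0)$, and two actions, both free. From regimes 1 and 3, action $a\in\{1,2\}$ leads to regime $a$. From regime 2, both actions lead to regime 3. For a fixed $\gamma>1$, let
\begin{equation}\label{mem}
x^{t+1}=\gamma\begin{pmatrix}0&1\\2&-1\end{pmatrix}x^t+b^t\begin{pmatrix}0\\1\end{pmatrix}u^t,\qquad
x^0=\begin{pmatrix}0\\1\end{pmatrix},\qquad s^0=1,
\end{equation}
with $f_t(x)=\|x\|^2$ and $c_t(u)=u^2$.

\begin{proposition}\label{P3}
In the game (\ref{mem}), $W$ is bounded uniformly in $T$, while $V^\lambda\ge\lambda\gamma^{2(T-1)}$.
\end{proposition}

\emph{Proof:} Call $t$ a decision time if $s^t\ne2$. At such a time the packet is delivered, and the next decision time is $t+a^t$. We have $x_1^{t+1}=\gamma x_2^t$, and the controller can give $\xi=x_2^{t+1}$ any value. At the next decision time, the second coordinate is
\[
\xi\quad\text{if }a^t=1,\qquad 2\gamma^2x_2^t-\gamma\xi\quad\text{if }a^t=2.
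\]
A controller who knows $a^0$ makes this coordinate zero, and chooses $\xi=0$ at the next decision time. The state is then zero by time 3, which bounds $W$.

Suppose instead that the actions are independent fair coin tosses. For any controller who does not see the current toss, $\gamma^{-t}x_2^t$ is a martingale along the decision times. The first decision time $\tau\ge T-1$ satisfies $\tau\le T$. Hence $\E[\gamma^{-\tau}x_2^\tau]=1$, and $\E\Upsilon\ge\E(x_2^\tau)^2\ge\gamma^{2(T-1)}$. The argument of Lemma~\ref{L1}(i) completes the proof. \hfill$\Box$

\medskip
The difference from the memoryless case is that the current action affects a later packet. The controller must prepare for that packet without knowing whether it will arrive.

\section{Discussion and conclusions}\label{S6}

Over memoryless priced channels, the advantage of the randomized attacks of~\cite{UL} is limited by a constant that does not depend on the horizon, the dimension or the channels. Under Assumption~\ref{A1}, a designer may analyze deterministic jammers only, with the damage multiplied by $4$, and obtain an upper bound on the payoff that a randomizing jammer can guarantee. For linear plants with convex costs the multiplier is $e$. Neither constant can be lowered. For linear-quadratic problems it is enough to enlarge the initial state by $17\%$.

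Two questions remain open. The first is the exact linear-quadratic factor. Since $e/2$ is sharp for order $2$, a better upper bound would have to use more than convexity of the square roots of the costs. The second concerns multistage games with prices that depend on the previous channel, such as a repeated reward for not switching. Our proofs do not cover these.

\section{Appendix}\label{S7}

\subsection{Proof of Theorem~\ref{T1}}

\emph{Upper bound.} Let $0<\delta\le1/2$, $\theta=1-\delta$ and $\lambda=\delta\theta$. We show by backward induction that $V^\lambda_t\le\delta W_t$. This is clear for $t=T$. Assume it for $t+1$, fix $x$, and put
\[
\varphi(u)=W_{t+1}(F_t(x,u))-W_{t+1}(F_t(x,0)).
\]
With $\ell$ as in Lemma~\ref{L2},
\[
W_t(x)=f_t(x)+W_{t+1}(F_t(x,0))+\max_a[\ell(q_a)-g_a].
\]
Since $\theta f_t\le f_t$, it suffices to prove that every two-channel vector satisfies
\begin{equation}\label{step}
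\inf_u[\theta c(u)+\bar q\varphi(u)]-\bar g/\delta\le\max_a[\ell(q_a)-g_a].
\end{equation}

If $w\le\theta$, then $\bar g\ge(1-w)g_i\ge\delta g_i$. The infimum in (\ref{step}) is at most $\ell(\bar q)\le\ell(q_i)$, so (\ref{step}) holds.

Suppose $w>\theta$. We claim that the infimum is at most $(1-w)\ell(q_i)+w\ell(q_j)$. If $\bar q=0$, both quantities are zero. Otherwise, take any inputs $u_i,u_j$ and average the expression under the infimum with weights $(1-w)q_i/\bar q$ and $wq_j/\bar q$. Since $\theta q_i\le\theta q_j\le\bar q$, the average is at most
\[
(1-w)[c(u_i)+q_i\varphi(u_i)]+w[c(u_j)+q_j\varphi(u_j)].
\]
This proves the claim. Together with $\bar g/\delta\ge\bar g$, it gives (\ref{step}). Solving $\lambda=\delta(1-\delta)$ for $\delta$ yields the upper bound on $\Phi$.

\emph{Lower bound.} Let $F(x,v)=x$ for $|v|<1$ and $F(x,v)=0$ otherwise. Take $c_t(u)=tu^2$, $f_t=0$ for $t<T$, and $f_T(x)=Tx^2$. One channel blocks at price 1, and the other delivers for free. Both value functions vanish at $x=0$. At $x=1$, for $1\le t<T$,
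\begin{align*}
W_t&=\max\{W_{t+1}-1,\ \min(t,W_{t+1})\},\\
V^\lambda_t&=\max_{0\le q\le1}\bigl\{\min\bigl(V^\lambda_{t+1},\ \lambda t+(1-q)V^\lambda_{t+1}\bigr)-(1-q)\bigr\}.
\end{align*}
Hence $W_t=t$, and the choice $q=1$ shows that $v_t:=V^\lambda_t/t\ge\lambda$. The choice $q=\lambda t/V^\lambda_{t+1}$ gives $V^\lambda_t\ge V^\lambda_{t+1}-1+\lambda t/V^\lambda_{t+1}$. It follows that
\[
t(v_t-v_{t+1})\ge v_{t+1}-1+\frac\lambda{v_{t+1}}-\frac1{t+1}.
\]
Let $\delta>0$ be arbitrary if $\lambda>1/4$, and let $0<\delta<(1-\sqrt{1-4\lambda})/2$ otherwise. In both cases $\eta=\inf_{0<v\le\delta}(v-1+\lambda/v)$ is positive. If $v_t\le\delta$ for all $1\le t\le T$, then
\[
\delta\ge v_1-v_T\ge\eta\sum_{t=1}^{T-1}\frac1t-1,
\]
which fails for large $T$. So for some $T$ and $t$, the game starting at time $t$ from $x=1$ has $V^\lambda>\delta W$. Here $t<T$ whenever $\delta\ge\lambda$, and these values of $\delta$ suffice for the lower bound. \hfill$\Box$

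\subsection{Proof of Theorem~\ref{T2}}

The theorem follows from the next two lemmas, both under Assumptions~\ref{A1} and~\ref{A2}.

\begin{lemma}\label{L3}
For each $\lambda>0$, some blind strategy satisfies $V^\lambda\le\lambda D(p)-G(p)$.
\end{lemma}

\emph{Proof:} We use the sequence-form variables $\nu_{h,a}=\mu_hp_{h,a}$; cf.~\cite{vS}. They range over the compact polytope defined by $\nu\ge0$, $\sum_a\nu_{\emptyset,a}=1$ and
\[
\sum_a\nu_{h1,a}=\sum_aq^t_a\nu_{h,a},\qquad\sum_a\nu_{h0,a}=\sum_a(1-q^t_a)\nu_{h,a}
\]
for histories $h$ of length $t\le T-2$. The payoff $\lambda C-G$ is affine in $\nu$. It is convex and continuous in the plan, because each $x_h$ is affine in the plan.

Sion's theorem~\cite{Sion} states that the maximum over a compact convex set and the infimum over a convex set commute for a continuous concave-convex function. Hence
\[
\max_p[\lambda D(p)-G(p)]=\inf_u\max_p[\lambda C(u,p)-G(p)].
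\]
Against a fixed plan, let the jammer choose at $h$ a channel maximizing $H^\lambda_{t,a}[V^\lambda_{t+1}](x_h,u_h)$. This maximum is at least $V^\lambda_t(x_h)$. Summing over the stages shows that the right-hand side is at least $V^\lambda$. \hfill$\Box$

\begin{lemma}\label{L4}
For every blind strategy $p$ and every $y\in(0,1]$,
\[
\lambda_r(y)D(p)-G(p)\le\delta_r(y)W.
\]
\end{lemma}

\emph{Proof:} Write $\lambda=\lambda_r(y)$. By Lemma~\ref{L2}(i), we may assume that each $p_h$ uses two channels, since the replacement preserves $\mu$ and $D(p)$ and does not increase $G(p)$. Below, $i,j,w,\bar q$ refer to the current history $h$, and the time index on $q$ and $g$ is omitted.

\emph{Step 1: threshold jammers.} For $\theta\in(0,1)$, define a jammer who keeps a fictitious history $h^t=(\beta^0,\dots,\beta^{t-1})$. At $h^t=h$ it acts as follows.
\begin{itemize}
\item If $\theta<w$, it draws $a^t$ from $p_h$ and sets $\beta^t=b^t$.
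\item If $\theta\ge w$, it uses channel $i$. If $b^t=1$, it sets $\beta^t=1$. If $b^t=0$, it sets $\beta^t=1$ with probability $(\bar q-q_i)/(1-q_i)$, and $\beta^t=0$ otherwise.
\end{itemize}
In both cases $b^t\le\beta^t$. Conditionally on everything before time $t$, the probability of $\beta^t=1$ is $\bar q$. Thus $h^t$ has law $\mu$ for every $\theta$.

Let this jammer play against the rule of Lemma~\ref{L1}(ii), and denote expectation by $\E_\theta$. Then
\begin{equation}\label{eps}
\E_\theta[\Upsilon-\Gamma]\le W+\varepsilon.
\end{equation}
There are finitely many histories, so all these expectations are piecewise constant in $\theta$. We abbreviate conditioning on $h^t=h$ by $\E_\theta[\,\cdot\,|h]$.

\emph{Step 2: from replies to plans.} Put $\omega=q_{a^t}/\bar q$ and define a plan by
\[
u^\theta_h=\E_\theta[\omega u^t|h],
\]
with $u^\theta_h=0$ when $\mu_h\bar q=0$. We claim that its states satisfy
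\begin{equation}\label{cond}
x^\theta_h=\E_\theta[x^t|h]\qquad\text{whenever }\mu_h>0.
\end{equation}
Given $h^t=h$, the bit $\beta^t$ is independent of $x^t$. Also, $b^tu^t=0$ when $\beta^t=0$, and therefore
\[
\E_\theta[b^tu^t\,|\,h,\beta^t=1]=\E_\theta[b^tu^t|h]/\bar q=u^\theta_h.
\]
Taking conditional expectations in the plant equation proves (\ref{cond}) by induction.

\emph{Step 3: the expenditure.} Let $\alpha=e^{-y}/r$, and let $\Theta$ be the measure $\alpha\theta^{-2}d\theta$ on $[\alpha,1)$. Its total mass is $1-\alpha=\delta_r(y)$, and $w\,\Theta\{\theta<w\}=(w-\alpha)_+$. Hence, at each history,
\[
\int\E_\theta[g_{a^t}|h]\,d\Theta=\bigl(1-\max(\alpha,w)\bigr)g_i+(w-\alpha)_+g_j\le(1-w)g_i+wg_j.
\]
Summing with the weights $\mu_h$ gives
\begin{equation}\label{price}
\int\E_\theta\Gamma\,d\Theta\le G(p).
\end{equation}

\emph{Step 4: the damage.} Define
\[
\rho(\theta)=\frac{\max(\theta,r\alpha)}Z,\qquad Z=\alpha(r-1+y).
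\]
Then $\int\rho\,d\Theta=1$. The plan $\hat u_h=\int\rho\,u^\theta_h\,d\Theta$ therefore has the states $\hat x_h=\int\rho\,x^\theta_h\,d\Theta$. We show that, when $\mu_h>0$,
\begin{equation}\label{dam}
\lambda f_t(\hat x_h)\le\int\E_\theta[f_t(x^t)|h]\,d\Theta,\qquad
\lambda c_t(\hat u_h)\le\int\E_\theta[c_t(u^t)|h]\,d\Theta.
\end{equation}
The second inequality is trivial if $\bar q=0$. Otherwise $\E_\theta[\omega|h]\le1$. Since $c_t(0)=0$, Jensen's inequality gives
\begin{equation}\label{jen}
\begin{split}
f_t(\hat x_h)^{1/r}&\le\int\rho\,\E_\theta[f_t(x^t)^{1/r}|h]\,d\Theta,\\
c_t(\hat u_h)^{1/r}&\le\int\rho\,\E_\theta[\omega\,c_t(u^t)^{1/r}|h]\,d\Theta.
\end{split}
\end{equation}

If $r=1$, then $\rho(\theta)=\theta/\lambda$. We have $\omega\le1/w$ when $\theta<w$, and $\omega\le1$ otherwise. Thus both $\rho$ and $\rho\omega$ are at most $1/\lambda$, and (\ref{dam}) follows.

Let $r>1$, and put $K=\alpha(r-1)Z^{-r'}$, so that $K^{r-1}=1/\lambda$. We claim that
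\begin{equation}\label{I}
I(w):=\int_{\theta<w}\rho^{r'}d\Theta\le Kw^{r'-1},\qquad\text{with equality for }r\alpha\le w\le1.
\end{equation}
For $w\le\alpha$ the integral is zero. For $\alpha\le w\le r\alpha$, put $s=w/(r\alpha)$. Young's inequality $s\le1/r+s^{r'}/r'$ gives
\[
Z^{r'}I(w)=(r\alpha)^{r'}\Bigl(1-\frac1{rs}\Bigr)\le(r\alpha)^{r'}\frac{s^{r'-1}}{r'}=\alpha(r-1)w^{r'-1},
\]
with equality at $s=1$. For $w\ge r\alpha$, both sides of (\ref{I}) have derivative $\alpha Z^{-r'}w^{r'-2}$. This proves (\ref{I}). In particular, $\int\rho^{r'}d\Theta=K$, and
\begin{align*}
\bar q^{\,r'}\int\rho^{r'}\E_\theta[\omega^{r'}|h]\,d\Theta
&=Kq_i^{r'}+wI(w)\bigl(q_j^{r'}-q_i^{r'}\bigr)\\
&\le K\bigl[q_i^{r'}+(wq_j)^{r'}-(wq_i)^{r'}\bigr]\le K\bar q^{\,r'}.
\end{align*}
The last step uses convexity of $z\mapsto z^{r'}$: the intervals $[wq_i,wq_j]$ and $[q_i,\bar q]$ have equal length, and $wq_i\le q_i$. H\"older's inequality applied to (\ref{jen}) now gives (\ref{dam}).

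Summing (\ref{dam}) with the weights $\mu_h$ yields $\lambda D(p)\le\lambda C(\hat u,p)\le\int\E_\theta\Upsilon\,d\Theta$. With (\ref{price}) and (\ref{eps}),
\[
\lambda D(p)-G(p)\le\int\E_\theta[\Upsilon-\Gamma]\,d\Theta\le\delta_r(y)(W+\varepsilon).
\]
Let $\varepsilon\to0$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{T3}}\label{ext}

We first take $r>1$ and $y\in(0,1]$.

\emph{The game.} The horizon $T=RM$ is divided into $R$ rounds of $M$ steps, where $M\ge2e/(r-1)$. Let
\[
\Delta=y/M,\qquad\theta_i=e^{-y+i\Delta}\quad(0\le i\le M),\qquad\pi_t=\theta_{t\bmod M}.
\]
Call a set $S\subseteq\{0,\dots,T-1\}$ \emph{light} if
\[
|S\cap J|\le\sum_{t\in J}\pi_t+M^{2/3}
\]
for every final segment $J$ of every round. The empty set is light, and so is every subset of a light set.

The state is $x=(\xi,v_0,\dots,v_{T-1})$, and the plant maps it to $(\xi,v_1,\dots,v_{T-1},bu)$. We start from $(1,0,\dots,0)$, so at time $T$ we have $\xi=1$ and $v_t=b^tu^t$. Define
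\[
z_k=\xi-\Delta\sum_{t\text{ in round }k}\frac{v_t}{\pi_t},\qquad
\psi(v)=\min_{S\text{ light}}\sum_{t\notin S}v_t.
\]
The costs are $f_t=0$ for $t<T$, and
\[
c_t(u)=(r-1)^{r-1}\frac yT|u|^r,\qquad
f_T(x)=\biggl[\Bigl(\frac1R\sum_k|z_k|^r\Bigr)^{1/r}-(r-1)2^M\psi(v)\biggr]_+^r.
\]
Since $\psi$ is concave, the game has order $r$. Channel 1 blocks at price $y/T$. Channel 2 delivers for free.

\emph{An upper bound on $W$.} We show that
\begin{equation}\label{Wub}
W\le1-y+\frac1{(r-1)R}+O(M^{-1/3}),
\end{equation}
where implied constants depend only on $r$. By Lemma~\ref{L1}(iii), we may tell the controller the channel, and hence the value of $b$.

Index the steps of a round by $i=0,\dots,M-1$. The controller sets $\zeta_0=1$, sends $b_i\zeta_i/(r-1)$ at step $i$, and updates
\[
\zeta_{i+1}=\zeta_i\Bigl(1-\frac{b_i\Delta}{(r-1)\theta_i}\Bigr).
\]
The sequence $\zeta_i$ is nonincreasing, lies in $[2^{-M},1]$, and ends at $\zeta_M=z_k$. Call a round \emph{heavy} if its set of delivery times is not light. After the end of the first heavy round, the controller sends only zeros.

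In a round where the controller is active, $R$ times the stage payoff is
\[
e_i=\frac{b_i\Delta\zeta_i^r}{r-1}-(1-b_i)\Delta.
\]
Put $U_i=\theta_i(\zeta_i^r-1)$, so that $U_0=0$ and $U_M=z_k^r-1$. Since $\theta_i\in[1/e,1]$, Taylor expansion gives
\[
U_{i+1}-U_i=\Delta\theta_i(\zeta_i^r-1)-\frac{r\,b_i\Delta\zeta_i^r}{r-1}+O(\Delta^2).
\]
Adding $e_i$ and summing over the round,
\[
\sum_ie_i+z_k^r=1-y+\Delta\sum_i(b_i-\theta_i)(1-\zeta_i^r)+O(1/M).
\]
If the round is not heavy, summation by parts gives
\[
\sum_i(b_i-\theta_i)(1-\zeta_i^r)=\sum_{j=1}^{M-1}(\zeta_{j-1}^r-\zeta_j^r)\sum_{i\ge j}(b_i-\theta_i)\le M^{2/3},
\]
and hence
\begin{equation}\label{round}
\sum_ie_i+z_k^r\le1-y+O(M^{-1/3}).
\end{equation}

All $v_t$ are nonnegative, so $\psi\ge0$ and $f_T\le R^{-1}\sum_kz_k^r$. If no round is heavy, averaging (\ref{round}) bounds the payoff by $1-y+O(M^{-1/3})$.

Otherwise, every light set misses some delivery time $t$ of the first heavy round. At that time $v_t\ge2^{-M}/(r-1)$, so $(r-1)2^M\psi(v)\ge1$. Since every $z_k$ lies in $[0,1]$, we get $f_T=0$. The earlier rounds satisfy (\ref{round}), the first heavy round has $\sum_ie_i\le1/(r-1)$, and later rounds have nonpositive payoff. As $1-y\ge0$, this proves (\ref{Wub}).

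\emph{A lower bound on $V^\lambda$.} Fix $R$. Let $p$ choose channel 2 with probability $\pi_t$, independently at each step. As $M\to\infty$,
\[
G(p)=\Delta\sum_{i<M}(1-\theta_i)\to y-1+e^{-y}.
\]
Let $\mathcal L$ be the event that the set of all delivery times is light. Hoeffding's inequality~\cite{Hoe} bounds by $e^{-2a^2/M}$ the probability that a sum of at most $M$ independent Bernoulli variables exceeds its mean by $a$. There are $T$ final segments, so
\[
\eta:=1-\Pr(\mathcal L)\le T\exp(-2M^{1/3})\to0.
\]

For an arbitrary plan, put
\[
s=\Bigl(\frac1T\sum_t\E|u^t|^r\Bigr)^{1/r},\qquad X=\frac yT\sum_t\frac{b^tu^t}{\pi_t}.
\]
Then $R^{-1}\sum_kz_k=1-X$. Since $b^t$ is independent of $u^t$, we have $\E X\le ys$. Since $\pi_t\ge1/e$ and $y\le1$, we have $(\E|X|^r)^{1/r}\le es$.

On $\mathcal L$, taking $S$ to be the set of delivery times shows that $\psi\le0$. There $f_T^{1/r}\ge1-X$. By H\"older's inequality,
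\[
(\E f_T)^{1/r}\ge\E[\mathbf 1_{\mathcal L}(1-X)]\ge1-\eta-ys-e\,\eta^{1/r'}s.
\]
Consequently,
\[
D(p)\ge\min_{s\ge0}\Bigl\{(r-1)^{r-1}ys^r+\bigl(1-\eta-ys-e\,\eta^{1/r'}s\bigr)_+^r\Bigr\}.
\]
The minimizers stay in a fixed bounded interval, so the minimum converges as $\eta\to0$. At $\eta=0$ it is attained at $s=1/(r-1+y)$ and equals
\[
D_*=\Bigl(\frac{r-1}{r-1+y}\Bigr)^{r-1}.
\]
From (\ref{curve}), $\lambda_r(y)D_*=e^{-y}(r-1+y)/r$, and so
\[
\lambda_r(y)D_*-(y-1+e^{-y})=\delta_r(y)(1-y).
\]

Choose $R$ large and then $M$ large. By Lemma~\ref{L1}(i) and (\ref{Wub}), for any $\lambda,\varepsilon>0$ we obtain a game with
\begin{equation}\label{both}
W\le1-y+\varepsilon,\qquad V^\lambda\ge\delta_r(y)(1-y)+\bigl(\lambda-\lambda_r(y)\bigr)D_*-\varepsilon.
\end{equation}
To make the state costs coercive, add $\varepsilon'\|x\|^r$ to each $f_t$. The order is preserved, because the $\ell_r$ norm of a pair of nonnegative convex functions is convex. The value $V^\lambda$ does not decrease. The controller above produces finitely many trajectories, so its guarantee changes arbitrarily little when $\varepsilon'$ is small.

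\emph{Conclusion for $r>1$.} For $y<1$, (\ref{both}) with $\lambda=\lambda_r(y)$ gives $\Phi_r(\lambda_r(y))\ge\delta_r(y)$. This extends to $y=1$ because $\Phi_r$ is nondecreasing. For $\lambda>\lambda_r(1)$, use (\ref{both}) with $y=1$. Then $W$ tends to zero while $V^\lambda$ stays bounded away from zero, so $\Phi_r(\lambda)=\infty$. Theorem~\ref{T2} supplies the opposite inequalities, and $\kappa_r=1/\lambda_r(1)$.

\emph{Conclusion for $r=1$.} Every game of order $r>1$ has order $1$, so $\Phi_1\ge\Phi_r$. Also, $\lambda_r(y)\to\lambda_1(y)$ and $\delta_r(y)\to\delta_1(y)$ as $r\downarrow1$. If $0<\tilde y<y$, then $\lambda_r(\tilde y)<\lambda_1(y)$ for $r$ near 1, whence $\Phi_1(\lambda_1(y))\ge\delta_r(\tilde y)$. Let $r\downarrow1$ and then $\tilde y\uparrow y$. Finally, any $\lambda>1/e$ exceeds $\lambda_r(1)$ for some $r>1$, so $\Phi_1(\lambda)=\infty$. \hfill$\Box$

\subsection{Proof of Corollary~\ref{C1}}

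Lemma~\ref{L3} gives a blind strategy with $V\le D(p)-G(p)$. Lemma~\ref{L4} with $y=1$ gives $D(p)/\kappa_r-G(p)\le W$. Hence $V-W\le(1-1/\kappa_r)D(p)$.

If all prices are set to zero, Lemma~\ref{L2}(ii) shows that the channel with the smallest $q^t_a$ attains the supremum in (\ref{V}). The value of that game is therefore $L$, and Lemma~\ref{L1}(i) gives $D(p)\le L$.

For sharpness, take the games of Section~\ref{ext} with $y=1$, before the coercive term is added. If every packet is blocked, then $z_k=1$ and $\psi=0$, so $L=1$. In the limit, $V-W$ is at least $(1-1/r)^{r-1}-1/e$. This tends to $1-1/e$ as $r\downarrow1$. \hfill$\Box$

\end{document}
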